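# The Price of Estimated Variances in Budget-Constrained Item Cold-Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal design can be used to choose which $B$ out of $n$ users should rate a new item. When users differ in reliability, the method needs their noise variances, and in practice these are estimated from past ratings. We determine what this costs in a $d$-dimensional model with Gaussian noise, in which every user has $m\ge5$ past ratings. The excess prediction error is compared with that of the best design for the true variances, in the worst case over pools and variances. With $\rho=n/B$ and $b=B/d$, the best achievable ratio is

$$\max\Big\{(\rho/b)^{2/m},\ (\rho^2/b)^{2/(2m+1)},\ \rho^{4/(2m+3)}\Big\},$$

up to an absolute constant in the lower bound and a factor polynomial in $d$ and $\log n$ in the upper bound. For estimators that are linear in the new ratings, the ratio is $\Omega(\rho^{2/m})$. When $B\ge540d$, we attain the latter bound up to an absolute constant.

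## 1 Introduction

A collaborative filtering recommender knows nothing about an item that has not been rated. Anava et al. [2] proposed to buy this knowledge: the publisher picks $B$ users at once, collects their ratings, and fits the item's latent vector. Picking the users is then an $A$-optimal design problem.

The best algorithm in their experiments, BGS2, gives each user a separate noise variance. Its guarantee [2, Theorem 6] assumes that these variances are known. To run the algorithm, the authors replace each variance by the user's mean squared residual on past ratings. This replacement is not analyzed.

There is reason for caution. A large pool contains unreliable users whose few residuals happen to be small, and a design algorithm seeks out exactly such users. This work asks how much of a known-variance guarantee can survive, under any selection rule and any estimator.

The remainder of this section describes the results and earlier work. Section 2 sets up the model, Section 3 gives the lower bounds and the matching algorithms, and Section 4 concludes. The lemmas are proved in the appendix.

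### 1.1 Informal Statement of Results

Assume Gaussian noise, known user vectors, and $m\ge5$ past ratings per user. The *price* of estimated variances is the smallest factor by which a policy can guarantee to approximate the excess error of the known-variance optimum. Our contributions are the following.

(1) We bound the price from below by a constant times the quantity in the table. The bound is information-theoretic, and its instance satisfies the diagonality assumption of [2].

| Ratings per dimension, $b=B/d$ | Price, with $\rho=n/B$ |
|---|---|
| $b\le\rho^{1/(m+1)}$ | $(\rho/b)^{2/m}$ |
| $\rho^{1/(m+1)}\le b\le\rho^{4/(2m+3)}$ | $(\rho^2/b)^{2/(2m+1)}$ |
| $b\ge\rho^{4/(2m+3)}$ | $\rho^{4/(2m+3)}$ |

(2) We give one policy that matches all three rows on every pool, up to a factor polynomial in $d$ and $\log n$. We make no claim about its running time.

(3) For policies that are linear in the new ratings, BGS2 among them, the price is $\Omega(\rho^{2/m})$. For $B\ge540d$, we match this with no loss in $d$ or $\log n$.

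Two conclusions follow. First, for $B\ge540d$, a constant-factor guarantee exists exactly when $m=\Omega(\log(n/B))$. Second, least squares with weights computed from the histories is not optimal. For example, with $d$ fixed, $m=5$ and $n=B^2$, linear policies pay $\Theta(B^{2/5})$, whereas the price is $B^{4/13}$ up to logarithmic factors.

### 1.2 Related Work

***Design with known variances.*** Approximation algorithms for $A$-optimal design on general pools appear in [1, 4, 13]. In particular, a $(1+\epsilon)$-approximation is computable when $B=\Omega(d/\epsilon^2)$ [1]. Our lower bound shows that no such guarantee, even with a large constant, extends to variances estimated from a bounded history.

***Design with unknown variances.*** Carroll and Cline [6] analyze least squares with weights estimated from a few replicates, on a given design. Wiens [18] derives asymptotically optimal designs for estimated weights. Antos et al. [3] and Fontaine et al. [10] learn the variances while sampling, and approach the known-variance optimum by querying each design point many times. Here a user rates the new item only once. The general tendency of optimization to favor estimation errors is called the optimizer's curse [15]. We know of no earlier minimax bounds for its effect on subset selection with estimated variances.

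***Heteroskedastic estimation.*** Our closest technical predecessors study the common mean of Gaussian samples with unknown variances. Chierichetti et al. [7] showed that ignorance of the variances can cost a polynomial factor. Liang and Yuan [12] proved lower bounds for the subset-of-signals model, and Compton and Valiant [9] matched them up to logarithms by testing the balance of interval counts. Compton and Schramm [8] study the regression version. In these works the samples are given, so there is no history and no selection.

We borrow the two-variance mixture from [7, 12] and the balance test from [9]. Lemma 8 below is a fixed-design version of the analysis in [9]. The new parts are the interaction with selection, which produces the exponents above, and the comparison with the optimal design for every variance profile.

## 2 Preliminaries and Model

### 2.1 The Latent Factor Model

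As in [2], the trained model is treated as correct. User $u$ has a known vector $x_u\in\mathbb R^d$, and the new item has an unknown vector $\theta\in\mathbb R^d$. In the notation of [2], these are $(1,P_u)$ and $(b_i,Q_i)$. After subtracting the known biases, the rating of user $u$ is

$$r_u=x_u^\top\theta+\varepsilon_u,\qquad \varepsilon_u\sim\mathcal N(0,\sigma_u^2),\qquad \sigma_u>0 .$$

The pool $x_1,\dots,x_n$ consists of nonzero vectors that span $\mathbb R^d$, and $d\le B\le n$. We follow [2] in placing the test users in isotropic position. The expected mean squared prediction error is then the average noise variance plus the *risk* $\mathbb E\|\hat\theta-\theta\|^2$.

The *history* of user $u$ consists of $m$ residuals drawn from $\mathcal N(0,\sigma_u^2)$. All residuals and noise terms are independent. Let $s_u^2$ be the mean squared residual of user $u$, and write

$$\xi_u=s_u^2/\sigma_u^2,\qquad y_u=x_u/s_u,\qquad \nu=m/2 .$$

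The variables $\xi_u$ are i.i.d. with law $\chi^2_m/m$, whose distribution function we denote by $F$. **Throughout, the noise is Gaussian and $m\ge5$.** The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Problem Definition

A *policy* sees the pool and all histories, selects a set $S$ of at most $B$ users, observes their ratings, and outputs $\hat\theta$. It may be randomized. It is *linear* if $\hat\theta=a_0+\sum_{u\in S}a_ur_u$, where the vectors $a_0,a_u$ are chosen before the ratings are seen.

The benchmark is the optimum of [2, Lemma 5], without its additive noise term:

$$\mathrm{OPT}=\min_{|S|=B}\operatorname{tr}\Big(\sum_{u\in S}x_ux_u^\top/\sigma_u^2\Big)^{-1}.$$

**Definition 1.** The *price of estimated variances* is

$$\Pi=\Pi(n,B,d,m)=\sup_{\text{pool}}\ \inf_{\text{policy}}\ \sup_{\sigma,\theta}\ \frac{\mathbb E\|\hat\theta-\theta\|^2}{\mathrm{OPT}} .$$

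Restricting the infimum to linear policies defines $\Pi_{\rm lin}$.

With $\rho=n/B$ and $b=B/d$, set

$$V=\max\Big\{(\rho/b)^{1/\nu},\ (\rho/\sqrt b)^{1/(\nu+1/4)},\ \rho^{1/(\nu+3/4)}\Big\}.$$

This is the quantity in the abstract, and $1\le V\le\rho^{1/\nu}$.

### 2.3 Tools

**Lemma 1.** *The following hold for $\xi\sim\chi_m^2/m$.*

- (a) *$F(t)\le(et)^\nu$ for $t>0$, and $F(t)\ge t^\nu/2$ for $0\le t\le1$.*
- (b) *$F(t)\le F(4t)/16$ for $t\le1/20$.*
- (c) *$\mathbb E[\xi^{-2};\,\xi<\delta]\le4\delta^{-2}\,\mathbb P(\delta\le\xi\le2\delta)$ for $0<\delta\le1/10$.*
- (d) *$\mathbb E\max_u g_u/\xi_u\le5(\sum_ug_u^\nu)^{1/\nu}$ for fixed numbers $g_u\ge0$.*

We also use two published results.

*Harris's inequality* [11]. If $f,g\ge0$ are functions of independent real variables, $f$ is coordinatewise nondecreasing, and $g$ is coordinatewise nonincreasing, then $\mathbb E[fg]\le\mathbb Ef\cdot\mathbb Eg$.

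*Spectral rounding* [1, Theorem 2.1 and Equation (2.2) of the arXiv version, with $\epsilon=1/6$]. Let $y_1,\dots,y_n\in\mathbb R^d$, let $K\ge180d$ be an integer, and let $w\in[0,1]^n$ satisfy $\sum_uw_u\le K$. Then one can find a set $T$ with $|T|\le K$ and

$$\sum_{u\in T}y_uy_u^\top\succeq\frac12\sum_uw_uy_uy_u^\top .$$

## 3 Algorithms and Analysis

### 3.1 The Lower Bound

The hard instance hides a few reliable users, of variance $1$, among noisy users of variance $\kappa$. No history makes reliability more than $\kappa^\nu$ times as likely as it was beforehand. Most selected users are therefore noisy, and the next lemma limits the value of the remaining ones. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 2.** *Let $\kappa\ge1$ and $0\le p\le1/4$. Let $f$ be the density of $(1-p)\mathcal N(0,\kappa)+p\mathcal N(0,1)$, and let $f'$ be its shift by $\delta$. Then*

$$H^2(f,f')\le\delta^2/\kappa+6\min\{p,\ p^2\sqrt\kappa,\ p^2\sqrt\kappa\,\delta^2\}.$$

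Each term in the minimum gives one regime of $V$.

**Theorem 3.** *For Gaussian noise, $m\ge5$ and $d\le B\le n$,*

$$\Pi\ge cV\qquad\text{and}\qquad\Pi_{\rm lin}\ge c\rho^{2/m}.$$

*Proof.* Split the users into $d$ groups, each of size at least $\lfloor n/d\rfloor\ge n/(2d)$. Give the users of group $j$ the standard basis vector $e_j$.

Fix a policy. Let $\Gamma=V$ for the first claim and $\Gamma=\rho^{1/\nu}$ for the second, and put

$$\kappa=\max\{1,\Gamma/100\},\qquad \delta^2=\kappa/(32b).$$

Draw $\theta$ uniformly from $\{0,\delta\}^d$.

*The prior on the variances.* Suppose first that $\kappa>1$. Then $\rho\ge\Gamma^\nu>10^5$. Make each user reliable independently with probability $q=400/\rho$, and noisy otherwise. A group has at least $200b$ reliable users in expectation. By Chebyshev's inequality, it has at least $b$ of them with probability at least $0.99$.

Let $\mathbb P$ be the law obtained by conditioning on this event in every group. Let $\mathbb P_j$ be the law in which only group $j$ is left unconditioned. Their total variation distance is at most $0.01$. If $\kappa=1$, take $q=0$ and do not condition. In both cases, under $\mathbb P$ we always have

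$$\mathrm{OPT}\le d/\lfloor b\rfloor\le2d/b .\tag{1}$$

*The posterior.* The likelihood ratio of variance $1$ to variance $\kappa$ is at most $\kappa^\nu$ on every history. Under $\mathbb P_j$, condition on the histories and on the policy's randomness. This fixes $S$. The users of group $j$ remain independent, and each is reliable with probability at most

$$p=q\kappa^\nu\le0.004\,\Gamma^\nu/\rho\le0.004 .$$

Let $B_j$ be the number of selected users in group $j$, and let $E_j$ be the event $|\hat\theta_j-\theta_j|\ge\delta/2$. We claim that $E_j$ has conditional probability at least $1/4$ whenever $B_j\le4b$.

*Arbitrary policies.* Only the ratings of group $j$ depend on $\theta_j$. By Lemma 2 and the subadditivity of $H^2$, their joint laws under $\theta_j=0$ and $\theta_j=\delta$ satisfy

$$H^2\le\tfrac18+24\min\{pb,\ p^2\sqrt\kappa\,b,\ p^2\kappa^{3/2}\}.$$

The three terms in the minimum are at most $0.004$ times

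$$V^\nu b/\rho,\qquad V^{2\nu+1/2}b/\rho^2,\qquad V^{2\nu+3/2}/\rho^2,$$

respectively. By the definition of $V$, one of these equals $1$. Hence $H^2\le1/4$, and the total variation distance is at most $1/2$. Every test for $\theta_j$ then errs with probability at least $1/4$, which proves the claim.

*Linear policies.* Let $\alpha_u$ be the coefficient of $r_u$ in $\hat\theta_j$, for $u$ in group $j$. We may assume that $\sum\alpha_u=1$ almost surely, since otherwise the risk is unbounded in $\theta$. Thus $\sum\alpha_u^2\ge1/(4b)$.

By Markov's inequality, noisy users carry at least half of this sum with probability at least $1-2p$. Given such variances and $\theta$, the error is Gaussian with variance at least $\kappa/(8b)=4\delta^2$. Its absolute value exceeds $\delta/2$ with probability at least $0.8$, which again proves the claim.

*Conclusion.* The claim gives

$$\mathbb P(E_j)\ge\tfrac14\big(\mathbb P(B_j\le4b)-0.01\big)-0.01 .$$

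At least $3d/4$ groups always have $B_j\le4b$, so $\sum_j\mathbb P(E_j)\ge d/6$. The average risk is therefore at least $d\delta^2/24$. By (1), some $\sigma$ and $\theta$ give a ratio of at least $\kappa/1536$. ∎

The instance belongs to the model of [2]. Scaling all vectors by $\sqrt d$ leaves the ratio unchanged, and makes isotropic a test population with equally many users of each type. All information matrices are diagonal. Moreover, an orthogonal map that sends $(1,\dots,1)/\sqrt d$ to $e_1$ brings every vector to the form $(1,P_u)$.

### 3.2 Linear Estimation

Let $S^*$ be an optimal set for the true variances, and let $a_u^*$ be its generalized least squares coefficients. Then $\sum_ua_u^*x_u^\top=I$. The variable

$$Z=\sum_{u\in S^*}s_u^2\|a_u^*\|^2$$

is nondecreasing in every $\xi_u$, and $\mathbb EZ=\mathrm{OPT}$.

We start with the plug-in policy, which solves the design problem exactly with $s_u$ in place of $\sigma_u$ and uses the corresponding weights.

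**Proposition 4.** *The plug-in policy has risk at most $5n^{2/m}\,\mathrm{OPT}$.*

*Proof.* By the Gauss–Markov theorem, its coefficients satisfy $\sum s_u^2\|a_u\|^2\le Z$. Given the histories, its risk is thus at most $Z\max_u\xi_u^{-1}$. Apply Harris's inequality and Lemma 1(d). ∎

To replace $n$ by $n/B$, we must avoid placing much weight on a few lucky users. We cannot simply cap the weights, because some users may be irreplaceable. Algorithm 1 first computes stable coefficients on the whole pool. It then samples a sparse version, and removes the resulting bias by small corrections.

> **Algorithm 1: Sample and Correct**
>
> 1. Let $K=\lfloor B/3\rfloor$. For $a_1,\dots,a_n\in\mathbb R^d$, write $c_u=s_u\|a_u\|$ and $\lambda=\frac1K\sum_uc_u$. Minimize the strictly convex function $G=\sum_uc_u^2+K\lambda^2$ subject to $\sum_ua_ux_u^\top=I$.
> 2. Call $u$ *heavy* if $c_u>\lambda$, and *light* if $0<c_u\le\lambda$. Set $w_u=c_u/\lambda$ for light users and $w_u=0$ otherwise.
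> 3. Make $K$ independent draws. Each returns $u$ with probability $w_u/K$, and nobody with the remaining probability. Let $N_u$ count the draws of $u$.
> 4. Set $\tilde a_u=a_uN_u/w_u$ for light users and $\tilde a_u=a_u$ otherwise. Let $Q=I-\sum_u\tilde a_ux_u^\top$.
> 5. Obtain $T$ by spectral rounding of $w$, independently of the draws. Let $\Sigma_T=\sum_{u\in T}y_uy_u^\top$. Set $f_u=Q\Sigma_T^+y_u/s_u$ for $u\in T$ and $f_u=0$ otherwise, where $+$ denotes the pseudoinverse.
> 6. Select the heavy users, the drawn users and $T$. Output $\hat\theta=\sum_u(\tilde a_u+f_u)r_u$.

The key property is that a user who receives a large weight would remain important after a less lucky history.

**Lemma 5.** *Increase $s_u$ to $s_u'$ and keep the other estimates fixed. Let $c_u'$ and $\lambda'$ be the new optimal values in Step 1. Then $s_uc_u\le2s_u'(c_u'+\lambda')$.*

**Theorem 6.** *Assume Gaussian noise, $m\ge5$ and $540d\le B\le n$. For every pool and all $\sigma,\theta$, Algorithm 1 selects at most $B$ users and has risk at most $C\rho^{2/m}\,\mathrm{OPT}$.*

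*Proof.* We have $\sum w_u\le K$ and $K\ge180d$, so the steps are well defined. There are fewer than $K$ heavy users, so at most $3K\le B$ users are selected. Comparing with $a^*$ and using the Cauchy–Schwarz inequality gives

$$G\le(1+B/K)Z\le5Z .$$

*Sampling.* Fix the histories, and let $\Sigma_w=\sum w_uy_uy_u^\top$. The rows of $Q$ lie in the range of $\Sigma_w$, which is contained in the range of $\Sigma_T$. Hence $\sum f_ux_u^\top=Q$, and $\hat\theta$ is unbiased for every outcome of the draws.

For a fixed $z$, the vector $Qz$ is a centered sum of $K$ independent vectors. Therefore

$$\mathbb E\|Qz\|^2\le\sum_{u\text{ light}}\frac{\|a_u\|^2(x_u^\top z)^2}{w_u}=\lambda^2z^\top\Sigma_wz\le2\lambda^2z^\top\Sigma_Tz .$$

For $u\in T$, this gives $s_u^2\,\mathbb E\|f_u\|^2\le2\lambda^2y_u^\top\Sigma_T^+y_u\le2\lambda^2$. Since $\mathbb EN_u^2\le w_u+w_u^2$, we also have $s_u^2\,\mathbb E\|\tilde a_u\|^2\le c_u^2+\lambda^2w_u$.

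Put $\omega_u=w_u+2\cdot\mathbf 1[u\in T]$, so that $\omega_u\le3$ and $\sum\omega_u\le3K$. Averaging over the histories,

$$\mathbb E\|\hat\theta-\theta\|^2\le2\,\mathbb E\sum_u\frac{c_u^2+\lambda^2\omega_u}{\xi_u}.\tag{2}$$

Let $\delta=\rho^{-1/\nu}/10$. By Lemma 1(a), $F(2\delta)\le1/\rho$. The users with $\xi_u\ge\delta$ contribute at most $3G/\delta$ to the sum in (2). It remains to bound the two terms for the users with $\xi_u<\delta$.

*The terms $\lambda^2\omega_u$.* Their total is at most $3GY/K$, where $Y=\sum_u\mathbf 1[\xi_u<\delta]/\xi_u$. Lemma 1(c) gives $\mathbb EY\le4B/\delta$. Since $Y$ is nonincreasing in every $\xi_u$, Harris's inequality gives

$$\mathbb E[GY]/K\le5\,\mathbb EZ\cdot\mathbb EY/K\le C\,\mathrm{OPT}/\delta .$$

*The terms $c_u^2$.* Fix the histories of all users but $u$. For $\xi_u<\delta\le\xi_u'\le2\delta$, Lemma 5 gives

$$c_u^2/\xi_u\le16\,\delta\,\xi_u^{-2}\,(c_u'^2+\lambda'^2).$$

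Integrate over $\xi_u<\delta$, and average $\xi_u'$ over its conditional law on $[\delta,2\delta]$. By Lemma 1(c),

$$\mathbb E[c_u^2/\xi_u;\ \xi_u<\delta]\le\frac{64}\delta\,\mathbb E[c_u^2+\lambda^2;\ \delta\le\xi_u\le2\delta].$$

The sum over $u$ is at most $(64/\delta)\,\mathbb E[G(1+N/K)]$, where $N=\#\{u:\xi_u\le2\delta\}$. The count $N$ is nonincreasing in every $\xi_u$, and $\mathbb EN\le B$. Harris's inequality again gives the bound $C\,\mathrm{OPT}/\delta$.

All three contributions are at most $C\rho^{1/\nu}\,\mathrm{OPT}$. ∎

### 3.3 General Estimation

In this subsection and in the proofs of its lemmas, $A\lesssim A'$ means $A\le C(d\ln3n)^CA'$. The hidden factor does not depend on $m$. We fix

$$\Lambda=C_1d\ln3n,\qquad B_0=C_2(d\Lambda)^2,\qquad K=\lfloor B/d\rfloor,$$

where $C_1$, and then $C_2$, are sufficiently large absolute constants.

The selection uses barycentric spanners [5]. To *peel a layer* from a set of vectors is to remove a maximum-volume basis of their span. By Cramer's rule, every vector of the set is a combination of the layer with coefficients in $[-1,1]$. Consequently, for every such vector $y$ and every $z$,

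$$|y^\top z|\le d\max_{y'\text{ in the layer}}|y'^\top z| .\tag{3}$$

The estimator tests whether the residuals look symmetric. For $\theta',z\in\mathbb R^d$ and a compact interval $J$, let

$$N(\theta',z,J)=\#\Big\{u\in S:\ |y_u^\top z|\ge1,\ \frac{r_u-x_u^\top\theta'}{x_u^\top z}\in J\Big\}.$$

Also let $\operatorname{res}_u(\theta')=|r_u-x_u^\top\theta'|/s_u$.

**Definition 2.** A vector $\theta'$ is *balanced* if $\operatorname{res}_u(\theta')\le n^2$ for all $u\in S$, and for all $z$ and $J$,

$$\Big|\sqrt{N(\theta',z,J)}-\sqrt{N(\theta',z,-J)}\Big|\le2\sqrt\Lambda .$$

> **Algorithm 2: Peel and Balance**
>
> 1. If $B<B_0$, run the plug-in policy and stop.
> 2. Peel $K$ successive layers from $y_1,\dots,y_n$, and select their union $S$.
> 3. Let $\Theta$ be the set of balanced vectors. If it is empty, output a minimizer of $\max_{u\in S}\operatorname{res}_u$ and stop.
> 4. For $u\in S$, let $\operatorname{wd}_u=\sup_{\theta',\theta''\in\Theta}|y_u^\top(\theta'-\theta'')|$. Define $\Psi(\theta')=\max_{u\in S}\min\{\operatorname{wd}_u,\operatorname{res}_u(\theta')\}$.
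> 5. Output $\hat\theta\in\Theta$ with $\Psi(\hat\theta)\le\inf_\Theta\Psi+1$.

All the steps are semialgebraic, so the choices can be made measurably. Counting tests cannot exploit a handful of very reliable users. Steps 4 and 5 address this by consulting individual ratings only where the tests leave much uncertainty.

We measure an error vector $\Delta$ on each user's true scale, through

$$v_u=v_u(\Delta)=(x_u^\top\Delta)^2/\sigma_u^2 .$$

Thus $(y_u^\top\Delta)^2=v_u/\xi_u$. Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the sorted values. The smallest eigenvalue of the information matrix of $S^*$ is at least $1/\mathrm{OPT}$, so

$$\|\Delta\|^2\le\mathrm{OPT}\sum_{u\in S^*}v_u\le\mathrm{OPT}\sum_{j\le B}v_{(j)} .\tag{4}$$

The next lemma is a form of the Vapnik–Chervonenkis relative deviation bound [16].

**Lemma 7.** *Consider at most $n$ independent random points and a family of sets indexed by $\mathbb R^{3d}$. Suppose that the membership of a point is determined by the signs of four affine functions of the index, whose coefficients depend on the point. With probability at least $1-n^{-7}$, the number $N$ of points in every set of the family satisfies $|\sqrt N-\sqrt{\mathbb EN}|\le\sqrt\Lambda$.*

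For $h\ge0$ and $t>0$, let

$$N_\Delta(h,t)=\#\{u\le n:\ v_u\ge h,\ v_u/\xi_u\ge t\},$$

and put $\delta=(K/8n)^{1/\nu}/e$. Let $\mathcal E$ be the event that the following all hold.

- The conclusion of Lemma 7 holds for all counts $N(\theta',z,J)$, with expectations taken given the histories.
- It holds for all counts $N_\Delta(h,t)$, and for $\#\{u:\xi_u<\delta\}$.
- Every user has $|\varepsilon_u|\le n^2s_u$, $\varepsilon_u^2\le\Lambda\sigma_u^2$ and $\xi_u\le\Lambda$.

The lemma applies to the first family with the index $(z,\theta'+\alpha z,\theta'+\beta z)$, where $J=[\alpha,\beta]$. It applies to the second with the index $(\Delta,\sqrt h,\sqrt t)$. The ratio $\varepsilon_u/s_u$ has Student's law with $m\ge5$ degrees of freedom, whose fourth moment is at most $25$. Together with Gaussian and chi-square tail bounds, this gives $\mathbb P(\mathcal E^c)\le Cn^{-7}$. On $\mathcal E$, the true $\theta$ is balanced, because the noise is symmetric.

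**Lemma 8.** *On $\mathcal E$, let $\theta'$ be balanced and let $\Delta=\theta'-\theta$. For $t>0$, let $U=\{u\in S:v_u/\xi_u\ge t\}$. Then for every $h>0$,*

$$\#\{u\in U:v_u\ge h\}\le C\Lambda\Big(1+|U|^{1/4}\big(h^{-1/4}+h^{-3/4}\big)\Big).$$

This controls the error on the selected users only. The following lemma transfers the control to the whole pool, including the reliable users whom the selection missed.

**Lemma 9.** *Let $B\ge B_0$. There is a deterministic $V'\lesssim V$ such that, on $\mathcal E$, the error $\Delta=\theta'-\theta$ of every balanced $\theta'$ satisfies*

$$\text{(a)}\ \ \sum_{j\le B}v_{(j)}\lesssim V+v_{(1)},\qquad\qquad\text{(b)}\ \ \sum_{u\le n}\min\{1,v_u\}^\nu\le V'^{\,\nu}.$$

**Theorem 10.** *Assume Gaussian noise, $m\ge5$ and $d\le B\le n$. For every pool and all $\sigma,\theta$, Algorithm 2 has risk at most $C(d\ln3n)^C\,V\cdot\mathrm{OPT}$.*

*Proof.* If $B<B_0$, then $n^{1/\nu}=(\rho/B)^{1/\nu}B^{2/\nu}\le B_0V$, and Proposition 4 applies. Assume now that $B\ge B_0$. In view of (4) and Lemma 9(a), the main task is to bound $v_{(1)}$.

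*Few users can have a large error.* Let $D$ be the deterministic set of all $\Delta$ that satisfy Lemma 9(b), and let

$$g_u=\sup_{\Delta\in D}\min\{1,v_u(\Delta)\}.$$

We bound these numbers by peeling, as is done for sensitivities in [17]. Peel the vectors $x_u/\sigma_u$ until none is left. If $u$ lies in layer $j$, then by (3) each of the first $j$ layers contains a user $u'$ with $v_{u'}\ge v_u/d^2$. Hence $j(g_u/d^2)^\nu\le V'^{\,\nu}$. Each layer has at most $d$ users, so

$$\sum_ug_u^\nu\le d(1+\ln n)(d^2V')^\nu .$$

By Lemma 1(d), the variable $X=\max_ug_u/\xi_u$ satisfies $\mathbb EX\lesssim V$.

*On the event $\mathcal E$.* Here $\theta\in\Theta\subseteq\theta+D$. Thus $\operatorname{wd}_u^2\le4\sup_Dv_u/\xi_u$, while $\operatorname{res}_u(\theta)^2\le\Lambda/\xi_u$. It follows that $\Psi(\theta)^2\le\Lambda X$. For $\Delta=\hat\theta-\theta$ and $u\in S$,

$$|y_u^\top\Delta|\le\min\{\operatorname{wd}_u,\ \operatorname{res}_u(\hat\theta)+\operatorname{res}_u(\theta)\}\le\Psi(\hat\theta)+\Psi(\theta)\le2\Psi(\theta)+1 .$$

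By (3), the same bound multiplied by $d$ holds for every user. Since $\xi_u\le\Lambda$, we obtain $v_{(1)}\lesssim1+X$. Now (4) and Lemma 9(a) give

$$\mathbb E\big[\|\Delta\|^2;\ \mathcal E\big]\lesssim V\cdot\mathrm{OPT}.$$

*Off the event $\mathcal E$.* Let $A=\max_u|\varepsilon_u|/s_u$, so that $\mathbb EA^4\le25n$. Whether or not $\Theta$ is empty, $|y_u^\top\Delta|\le n^2+2A$ for all $u\in S$. By (3) and (4),

$$\|\Delta\|^2\le\mathrm{OPT}\cdot d^2\,(2n^4+8A^2)\sum_u\xi_u .$$

The $L^4$ norm of $\sum\xi_u$ is at most $Cn$. Hölder's inequality therefore gives

$$\mathbb E\big[\|\Delta\|^2;\ \mathcal E^c\big]\le Cd^2\,\mathrm{OPT}\Big(n^5\,\mathbb P(\mathcal E^c)^{3/4}+n^{3/2}\,\mathbb P(\mathcal E^c)^{1/4}\Big)\le Cd^2\,\mathrm{OPT}.$$

Adding the two parts proves the theorem. ∎

Theorems 3, 6 and 10 combine as follows.

**Corollary 11.** *For Gaussian noise, $m\ge5$ and $d\le B\le n$,*

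$$cV\le\Pi\le C(d\ln3n)^C\,V .$$

*If also $B\ge540d$, then $\Pi_{\rm lin}=\Theta(\rho^{2/m})$ and $c\rho^{4/(2m+3)}\le\Pi\le C\rho^{2/m}$. In that range, $\Pi=O(1)$ if and only if $m=\Omega(\log\rho)$.*

## 4 Conclusions and Future Work

We asked how far the guarantee of [2] can be extended when variances are estimated from rating histories. In the Gaussian model, a fixed history length forces a worst-case loss that is polynomial in $n/B$, and we determined its exponents in fixed dimension. For large budgets, the new ratings reveal enough about the raters to improve the exponent from $2/m$ to $2/(m+3/2)$. Only a nonlinear estimator can obtain this improvement.

Several questions remain. We do not know whether the factor $(d\ln 3n)^C$ can be removed, or what the dimension-free price is when $B$ is close to $d$. Our upper bounds do not cover $m\le4$, histories of unequal length, or non-Gaussian noise. Finally, these are worst-case results, and the size of the effect on real rating data has yet to be measured.

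## Appendix A: Proofs

### A.1 Proof of Lemma 1

The density of $\xi$ is $\phi(t)\propto t^{\nu-1}e^{-\nu t}$, where $\nu\ge5/2$. Thus $\phi(t)/t^\beta$ is nondecreasing for $t\le1-(1+\beta)/\nu$.

(a) Chernoff's bound gives $F(t)\le(te^{1-t})^\nu$ for $t\le1$, and the upper bound is trivial for $t>1$. Since $\phi(t)/t^{\nu-1}$ decreases, so does $F(t)/t^\nu$. Finally, $F(1)\ge1/2$, because the median of a gamma law is below its mean [14].

(b) Taking $\beta=1$ gives $\phi(t)\le\phi(4t)/4$ for $t\le1/20$. Integrate this inequality.

(c) Taking $\beta=5/4$ gives

$$\mathbb E[\xi^{-2};\xi<\delta]\le\phi(\delta)\,\delta^{-5/4}\int_0^\delta t^{-3/4}\,dt=4\phi(\delta)/\delta .$$

Taking $\beta=0$ gives $\mathbb P(\delta\le\xi\le2\delta)\ge\delta\phi(\delta)$.

(d) Let $a=e(\sum g_u^\nu)^{1/\nu}$. By (a) and a union bound, the maximum exceeds $t$ with probability at most $(a/t)^\nu$. Its mean is therefore at most $a\nu/(\nu-1)\le5a/3$. ∎

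### A.2 Proof of Lemma 2

For a density $g$ with shift $g'$, put $\mathcal T(g)=\int(g-g')^2/(g+g')$. Then

$$H^2(g,g')\le\mathcal T(g)\le\min\{2,\,2H^2(g,g')\}.$$

Let $g_\kappa$ be the density of $\mathcal N(0,\kappa)$. Since $H^2(g_\kappa,g_\kappa')=2(1-e^{-\delta^2/(8\kappa)})$, we have $\mathcal T(g_\kappa)\le\min\{2,\delta^2/(2\kappa)\}$. Moreover,

$$(f-f')^2\le2(1-p)^2(g_\kappa-g_\kappa')^2+2p^2(g_1-g_1')^2 .$$

Divide by $f+f'$ and integrate. As $f\ge(1-p)g_\kappa$, the first term contributes at most $\delta^2/\kappa$.

For the second term, we have both $f\ge pg_1$ and $f\ge(1-p)g_\kappa\ge\frac34\kappa^{-1/2}g_1$. Its contribution is therefore at most

$$\min\{2p,\ \tfrac83p^2\sqrt\kappa\}\cdot\min\{2,\ \delta^2/2\},$$

which implies the lemma. ∎

### A.3 Proof of Lemma 5

The claim is immediate if $c_u\le2c_u'$, so assume $c_u>2c_u'$. Let $a$ and $a'$ be the two minimizers, and put $\alpha_v=\|a_v\|$ and $\alpha_v'=\|a_v'\|$.

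The objective is a nondecreasing function of the norms $\alpha_v$, with partial derivatives $2s_v(c_v+\lambda)$. The point $(1-t)a+ta'$ is feasible, and its norms are at most $(1-t)\alpha_v+t\alpha_v'$. The optimality of $a$ therefore gives

$$\sum_vs_v(c_v+\lambda)(\alpha_v'-\alpha_v)\ge0 .$$

Adding the corresponding inequality for $a'$ yields

$$\sum_v\big[s_v'(c_v'+\lambda')-s_v(c_v+\lambda)\big](\alpha_v-\alpha_v')\ge0 .$$

For $v\ne u$, the summand equals $-(c_v-c_v')^2-(\lambda-\lambda')(c_v-c_v')$. Hence the summand of $u$ is at least

$$(\lambda-\lambda')\big(K(\lambda-\lambda')-(c_u-c_u')\big)\ge-\frac{(c_u-c_u')^2}{4K}\ge-\frac{c_u^2}4 .$$

Since $\alpha_u-\alpha_u'\ge c_u/(2s_u)$, we conclude that

$$s_u'(c_u'+\lambda')\ge s_u(c_u+\lambda)-s_uc_u/2\ge s_uc_u/2 .\qquad∎$$

### A.4 Proof of Lemma 7

Draw an independent copy of every point, and denote the corresponding counts by $N'$. For a fixed set with mean $\mu>0$,

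$$\mathbb E(\sqrt{N'}-\sqrt\mu)^2\le\operatorname{Var}(N')/\mu\le1 .$$

So $|\sqrt{N'}-\sqrt\mu|\le2$ with probability at least $3/4$, and this also holds when $\mu=0$. It follows that

$$\mathbb P\big(\text{some set has }|\sqrt N-\sqrt\mu|>t+2\big)\le\tfrac43\,\mathbb P\big(\text{some set has }|N-N'|>t\sqrt{N+N'}\big).$$

Condition on the points, and swap each point with its copy independently with probability $1/2$. For a fixed set, $N-N'$ is a sum of at most $N+N'$ independent signs. By Hoeffding's inequality, the last event has probability at most $2e^{-t^2/2}$ for that set.

The points define at most $8n$ affine functions on $\mathbb R^{3d}$, and these have at most $(16n+1)^{3d}$ sign patterns. A union bound with $t=\sqrt\Lambda-2$ completes the proof. ∎

### A.5 Proof of Lemma 8

We may assume that $U$ is nonempty. Take $z=\Delta/\sqrt t$, so that the counts in Definition 2 range over $U$. For $u\in U$,

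$$\frac{r_u-x_u^\top\theta'}{x_u^\top\Delta}=\frac{\varepsilon_u}{x_u^\top\Delta}-1 .$$

Consider the measure $\mu=\sum_{u\in U}\mathcal N(0,1/v_u)$. Balance and the event $\mathcal E$ give $|\sqrt{\mu(J)}-\sqrt{\mu(2-J)}|\le4\sqrt\Lambda$ for every compact interval $J$. Consequently,

$$\mu(J)-\mu(2-J)\le\min\Big\{8\sqrt{\Lambda|U|},\ \ 8\sqrt{\Lambda\,\mu(2-J)}+16\Lambda\Big\}.\tag{5}$$

For $J=[1-L,1]$ with $L\ge2$, symmetry shows that the left side equals

$$\mu([-1,1])-\mu([L-1,L+1]).\tag{6}$$

Letting $L\to\infty$ gives $\mu_0:=\mu([-1,1])\le8\sqrt{\Lambda|U|}$. The density of $\mu$ is symmetric and unimodal, so it is at most $\mu_0/2$ on $[1,\infty)$.

*The case $h\le1$.* Use the same $J$, with $L=4/\sqrt h$. Shifting a point of $[-1,1]$ by $L$ multiplies the density of $\mathcal N(0,1/v_u)$ by at most $e^{-v_uL(L-2)/2}\le e^{-4v_u/h}$. Thus every user contributes a nonnegative amount to (6). A user with $v_u\ge h$ contributes at least

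$$\tfrac12\,\mathbb P\big(|\mathcal N(0,1)|\le\sqrt h\big)\ge\sqrt h/3 .$$

Since $\mu(2-J)\le2\mu_0/\sqrt h$, inequality (5) bounds the number of such users by

$$C\big(\Lambda^{3/4}|U|^{1/4}h^{-3/4}+\Lambda h^{-1/2}\big)\le C\Lambda|U|^{1/4}h^{-3/4}.$$

*The case $h>1$.* Take $J=[-\ell,\ell]$ with $\ell=1/(2\sqrt h)$, so that $2-J=J+2$. Shifting a point of $J$ by $2$ multiplies the density of $\mathcal N(0,1/v_u)$ by at most $e^{-v_u}$. Thus every user contributes a nonnegative amount to the left side of (5), and a user with $v_u\ge h$ contributes at least $1/6$. Since $\mu(2-J)\le\ell\mu_0$, the number of such users is at most

$$C\big(\Lambda^{3/4}|U|^{1/4}h^{-1/4}+\Lambda\big).\qquad∎$$

### A.6 Proof of Lemma 9

On $\mathcal E$, each controlled count satisfies $N\le2\mathbb EN+2\Lambda$ and $\mathbb EN\le2N+2\Lambda$. Put

$$h_0=B_0/B,\qquad\tau=d^2h_0/\delta,\qquad R=B\tau .$$

Since $K\ge B/(2d)$, we have $1\le R\lesssim\rho^{1/\nu}$. In particular, $\sqrt R\lesssim\rho^{1/(\nu+3/4)}\le V$.

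*Step 1: every user with $v_u/\xi_u\ge\tau$ is selected.* Apply Lemma 8 with $t$ so small that $U$ contains all selected users with $v_u>0$. For $C_2$ large enough, the number of selected users with $v_u\ge h_0$ is at most

$$C\Lambda B/B_0^{3/4}<K/2 .$$

By Lemma 1(a), the number of users with $\xi_u<\delta$ is at most $K/4+2\Lambda<K/2$. So fewer than $K$ selected users have $v_u/\xi_u\ge h_0/\delta=\tau/d^2$. By (3), an unselected user with $v_u/\xi_u\ge\tau$ would force one such user in each of the $K$ layers. This is impossible.

For $t\ge\tau$, Lemma 8 therefore bounds $N_\Delta(h,t)$, and $N_\Delta(0,t)\le B$. Define $M(t)=\sum_{u\le n}F(v_u/t)$, which is the mean of $N_\Delta(0,t)$ for fixed $\Delta$. Passing from counts to means, we obtain for all $t\ge\tau$ and $h>0$:

$$M(t)\lesssim B,\qquad\sum_{u:\,v_u\ge h}F(v_u/t)\lesssim1+\big(1+M(t)\big)^{1/4}\big(h^{-1/4}+h^{-3/4}\big).\tag{7}$$

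*Step 2: $M(t)\lesssim1+R/t$ for all $t\ge\tau$.* Let $t\ge4\tau$. By Lemma 1(b), the users with $v_u<t/20$ contribute at most $M(t/4)/16$ to $M(t)$. By (7) with $h=t/20$ and Young's inequality, the others contribute at most $M(t)/2+P(1+1/t)$, for a factor $P\lesssim1$ that does not depend on $t$. Hence

$$M(t)\le M(t/4)/8+2P(1+R/t).$$

On $[\tau,4\tau]$ we have $M(t)\lesssim B\le4R/t$. Choose $P'\lesssim1$ with $P'\ge4P$ and $M(t)\le P'(1+R/t)$ on this interval. The recursion extends the same bound to all $t\ge\tau$ by induction.

*Step 3: proof of (a).* Fix $j\le B$, and let $h=v_{(j)}$, which we may assume is positive. For $t=\max\{h,\tau\}$, Lemma 1(a) shows that the sum in (7) is at least $j(h/t)^\nu/2$.

Suppose that $h\ge\tau$. Then (7) and Step 2 give

$$j\lesssim1+(1+R/h)^{1/4}\big(h^{-1/4}+h^{-3/4}\big)\lesssim1+\sqrt R/h .$$

Thus there is a threshold $j_0\lesssim1$ such that $jh\lesssim\sqrt R\lesssim V$ whenever $j>j_0$.

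Suppose instead that $h<\tau$. Then (7) gives $j\lesssim(\tau/h)^\nu B^\beta h^{-\alpha}$ for one of the pairs

$$(\alpha,\beta)\in\big\{(0,0),\ (\tfrac14,\tfrac14),\ (\tfrac34,\tfrac14)\big\}.$$

Using $j\le B$, we get

$$(jh)^{\nu+\alpha}\lesssim\tau^\nu B^\beta j^{\nu+\alpha-1}\le R^\nu B^{\alpha+\beta-1}.$$

Take the root of order $\nu+\alpha$, and then use $R\lesssim\rho^{1/\nu}$. This yields

$$jh\lesssim\big(\rho B^{\alpha+\beta-1}\big)^{1/(\nu+\alpha)} .$$

The three pairs give the three terms of $V$ with $B$ in place of $b$. Since $B\ge b$, each is at most $V$.

In both cases, $v_{(j)}\lesssim V/j$ for $j_0<j\le B$. Summing over $j$, and bounding each of the first $j_0$ terms by $v_{(1)}$, proves (a).

*Step 4: proof of (b).* Let $W$ be the sum in (b), and take $t=\max\{1,\tau\}$. Since $\min\{1,v_u\}\le t\min\{1,v_u/t\}$, Lemma 1(a) gives $W\le2t^\nu M(t)$.

If $\tau\le1$, Step 2 gives $W^{1/\nu}\lesssim R^{1/\nu}\le\sqrt R\lesssim V$. If $\tau>1$, then (7) and $\nu\ge2$ give

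$$W^{1/\nu}\lesssim\tau B^{1/\nu}=RB^{1/\nu-1}\le RB^{-1/\nu}\lesssim(\rho/B)^{1/\nu}\le V .$$

All hidden factors depend only on $d$ and $n$, so $V'$ can be chosen deterministically. ∎
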